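\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\begin{center}
{\Large\bf Paths of maximal tail dependence:\\ lower bounds and estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
The path of maximal tail dependence selects the most probable lower-left rectangle of area $q^2$. We determine how accurately it can be estimated from $n$ weakly dependent stationary pairs, when $q\to0$ at most polynomially fast. We assume a maximal tail order in $[1,2)$ and a rescaled tail that is H\"older smooth of order $s\ge2$, has a quadratic peak, and converges at a power rate. We prove a minimax lower bound and attain it with a rank-based estimator, up to a constant or, for some parameter values, a factor $\log^3n$. The rate is not monotone in $q$: the path is easier to locate beyond the range of the data than at certain thresholds inside it. Unknown margins can cost a power of $n$, even under asymptotic independence, and this is possible exactly when $s<5/2$.
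\end{quote}

\section{Introduction}

Two financial instruments can suffer large losses together without the two losses being equally rare. The diagonal of their copula $C$ then misses the strongest co-movements. For this reason Furman, Su and Zitikis \cite{FSZ} compare all lower-left rectangles of area $q^2$ and keep the most probable one:
\[
\varphi^*(q)=\argmax_{x\in[q^2,1]}C(x,q^2/x),\qquad
\psi^*(q)=\frac{q^2}{\varphi^*(q)},\qquad
\Pi^*(q)=C(\varphi^*(q),\psi^*(q)).
\]
The curve $(\varphi^*,\psi^*)$ is the path of maximal tail dependence (MTD), and the index of regular variation of $\Pi^*$ is the tail order of maximal dependence (TOMD).

Sun, Yang and Zitikis \cite{SYZ22}, extending \cite{SYZ20}, estimate the TOMD from a time series. They first locate the rectangle by means of
\begin{equation}\label{plug}
\varphi_n^*(q)=\argmax_{x\in[q^2,1]}C_n(x,q^2/x),
\end{equation}
where $C_n$ is the empirical copula, and then use the $m_{q,n}$ pairs inside it. Their analysis treats this rectangle as the true one, since it is computed from the whole sample \cite[Section 3.3]{SYZ22}. We ask how accurate \eqref{plug} is, and how far it can be improved. Under the conditions of Section~\ref{model}, which cover the simulation design of \cite{SYZ22}, the answers are as follows.
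\begin{enumerate}[(1)]
\item When $m_{q,n}$ grows faster than $\log n$, the worst-case relative error of $\varphi_n^*(q)$ has order $m_{q,n}^{-1/3}$. This is optimal only at the lowest smoothness, $s=2$, and only above a critical threshold.
\item The best possible rate has three regimes. As $q$ decreases, it first deteriorates, then improves, and finally levels off.
\item In the last regime, not knowing the margins changes the exponent of $n$ on an explicit set of parameters. This set is non-empty exactly when $s<5/2$.
\end{enumerate}

The closest other work concerns asymptotically dependent copulas. Koike, Kato and Hofert \cite{KKH} maximize the tail copula along a hyperbola and estimate the maximum by plug-in. Koike, Hofert and Tsunekawa \cite{KHTa} prove that the maximizer, if unique, is the limit of $\varphi^*(q)/q$, and in \cite{KHTb} they give its first-order condition and prove its stability. We know of no earlier rate or lower bound for the path.

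Optimal rates under second-order conditions go back to Hall and Welsh \cite{HW} for the tail index, and to Drees and Huang \cite{DH} for the stable tail dependence function. We borrow their device of hiding a perturbation deep in the tail. Cube-root rates for maximizers are classical \cite{Ch,KP}.

\begin{note}
For estimators of joint tail probabilities under asymptotic independence, the use of ranks is negligible to first order \cite{DDFH,LEV}. By finding (3), this need not be so for the MTD path, whichever estimator is used.
\end{note}

Section~\ref{setup} introduces the model and the estimators. Section~\ref{results} states and discusses the results, and Section~\ref{concl} concludes. All proofs are in Appendix~\ref{app}.

\section{MTD paths, their profiles, and estimators}\label{setup}

\subsection{The model}\label{model}

We consider copulas for which $\Pi^*(q)$, $\varphi^*(q)$ and $\psi^*(q)$ have orders $q^\kappa$, $q^a$ and $q^b$, where
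\[
a+b=2,\qquad \bar a:=\max\{a,b\}\le\kappa<2 .
\]
The inequality $\bar a\le\kappa$ is forced by $C(x,y)\le\min\{x,y\}$. When $\kappa>1$, the copula is asymptotically independent. Unequal powers of this kind also underlie operator tail dependence \cite{Li}. The \emph{profile} of $C$ at threshold $q$ is
\[
\lambda_q(\theta)=q^{-\kappa}C(q^ae^\theta,q^be^{-\theta}).
\]
If $\theta_q$ maximizes it, then $\varphi^*(q)=q^ae^{\theta_q}$.

Fix $s\ge2$, $\beta>0$ and $A\ge1$. Then fix $L$ large enough and $\bar q$ small enough, depending on the other constants; in particular $\bar q^{\min\{a,b\}}e^{A+4}<1/2$. The H\"older norm $\|\cdot\|_{C^s}$ bounds the partial derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-H\"older constants of the highest ones, and $C^0$ means $L^\infty$. We assume the following for all $q\le\bar q$.
\begin{description}
\item[(C1)] There is $\theta_q\in[-A,A]$ such that $\lambda_q(\theta)\le\lambda_q(\theta_q)-L^{-1}\min\{(\theta-\theta_q)^2,1\}$ wherever $\lambda_q$ is defined.
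\item[(C2)] The function $(r,\theta)\mapsto\lambda_{e^r}(\theta)$ has $C^s$-norm at most $L$ on $\{r\le\log\bar q,\ |\theta|\le A+4\}$.
\item[(C3)] There is a function $\lambda$, not depending on $q$, with $|\lambda_q(\theta)-\lambda(\theta)|\le Lq^\beta$ for $|\theta|\le A+4$.
\end{description}
Condition (C3) is a local, quantitative form of the convergence $F_q^*\to F_0^*$ of \cite[Section 3.4]{SYZ22}, where $F_q^*(u,v)=C(u\varphi^*(q),v\psi^*(q))/\Pi^*(q)$. Since $1/L\le\lambda_q(\theta_q)\le L$, the TOMD is $\kappa$.

The data $(X_i,Y_i)$, $1\le i\le n$, come from a strictly stationary series with copula $C$, unknown continuous margins, and almost surely no ties. Let $(U_i,V_i)$ be the pairs transformed to uniform margins, and let $C_n$ be the empirical cdf of the ranks divided by $n$. We make two assumptions on serial dependence.
\begin{description}
\item[(D1)] For every $n$ and every Borel $f$ with $|f|\le1$, the variables $Z_i=f(U_i,V_i)$ satisfy $\|\sum_{i\le n}(Z_i-\EE Z_i)\|_6\le L(1+n\EE Z_1^2)^{1/2}$.
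\item[(D2)] For $l\ge2$, the joint law of the pairs up to time $0$ and those from time $l$ on is within total variation distance $L/\log l$ of the product of their laws.
\end{description}
We write $\mathcal P$ for the set of laws of all such series. Statements about $O_\PP$, $o_\PP$ and probabilities tending to one are uniform over $\mathcal P$.

\begin{note}\label{mix}
Independent pairs satisfy (D1) by Rosenthal's inequality. More generally, if the maximal correlation coefficients satisfy $\sum_i\rho(2^i)^{1/3}<\infty$, then centred stationary variables obey $\EE|\sum_{i\le n}Z_i|^6\le K\{(n\EE Z_1^2)^3+n\EE Z_1^6\}$ \cite[Theorem 1.1]{Shao}. This gives (D1) for large $L$.
\end{note}

Our rates involve the exponents
\begin{equation}\label{mu}
\mu_0=2+\frac\kappa\beta,\qquad
\mu_1=\frac{2s-3+s\kappa/\beta}{s-1},\qquad
\mu_2=\frac{2+s\bar a/\beta}{s-1},\qquad
\mu=\max_i\mu_i,
\end{equation}
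and the sequence $h_n=\max\{n^{-1/\mu},\,n^{-1/\mu_0}\log^3n\}$.

\subsection{Path estimators}\label{est}

Fix a $C^\infty$ kernel $W$ supported in $[-1/4,1/4]$, with $\int W=1$ and $\int z^iW(z)\,dz=0$ for $1\le i\le s+1$. Put
\[
\overline W(z)=\int_{-\infty}^zW,\qquad \Psi(z)=\overline W(2z)-\overline W(z).
\]
Then $\Psi$ is supported in $[-1/4,1/4]$ and is orthogonal to polynomials of degree at most $s$. Let $\langle x\rangle$ be $x$ rounded down to a power of $2$, and let $\Pi_n^*(q)=m_{q,n}/n$ be the maximum in \eqref{plug}. We always take the smallest maximizer, and we set an estimator equal to $q$ when its definition breaks down.

The \emph{local estimator} smooths before it maximizes. With $w=\langle m_{q,n}^{-1/(2s-1)}\rangle$, we let $\log\widehat\varphi_{\rm loc}(q)$ maximize
\[
\xi\mapsto\int C_n(e^{\xi-wz},q^2e^{wz-\xi})W(z)\,dz
\quad\text{over}\quad|\xi-\log\varphi_n^*(q)|\le1 .
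\]

The \emph{extrapolating estimator} locates the peak of $\lambda$. It estimates $\lambda'$ one scale at a time, reading finer scales at smaller thresholds. Let $n'=\lfloor n/3\rfloor$.
\begin{enumerate}[(1)]
\item In this step, compute $C_n$ and $\Pi_n^*$ from the first $n'$ pairs only. Let $\bar\xi(p)$ be the mean of the density proportional to
\begin{equation}\label{weight}
\xi\mapsto\big(C_n(e^\xi,p^2e^{-\xi})/\Pi_n^*(p)-1+1/(4L^2)\big)_+ .
\end{equation}
Put $\widehat\kappa(p)=\log_2\{\Pi_n^*(2p)/\Pi_n^*(p)\}$ and $\widehat a(p)=\{\bar\xi(2p)-\bar\xi(p)\}/\log2$. With $\widetilde\kappa=\widehat\kappa(n^{-1/4})$ and $p=\langle n^{-1/(2\beta+\widetilde\kappa)}\rangle$, define
\[
\widehat\kappa=\widehat\kappa(p),\qquad \widehat a=\widehat a(p),\qquad
\widehat\lambda(\theta)=p^{-\widehat\kappa}C_n(p^{\widehat a}e^\theta,p^{2-\widehat a}e^{-\theta}).
\]
\item Evaluate $h_n$ at $(\widehat\kappa,\widehat a)$, and let $J=\lceil\log_2(1/h_n)/(s-1)\rceil$. For $0\le j\le J$ put
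\[
w_j=2^{-j},\qquad h=w_J^{s-1},\qquad t_j=(J+1-j)^{-2},\qquad q_j=(hw_jt_j)^{1/\beta}.
\]
\item With $r=\frac12\log(xy)$ and $\vartheta=\log x-ar$, define
\begin{gather*}
S(z)=a^{-1}e^{-\kappa z/a}+b^{-1}e^{\kappa z/b},\qquad
M=\tfrac12(\kappa-b\partial)(\kappa+a\partial)(S\overline W),\\
\Omega_{j,\theta}(x,y)=e^{-\kappa r}\,W(r-\log q_j)\,S(\vartheta-\theta)\,\Psi\big((\vartheta-\theta)/w_j\big).
\end{gather*}
Let $\widehat M$ and $\widehat\Omega_{j,\theta}$ be these functions with $(\widehat\kappa,\widehat a,2-\widehat a)$ in place of $(\kappa,a,b)$.
\item For $i>n-n'$ put $\widehat U_i=(1+\#\{l\le n':X_l<X_i\})/n'$, and define $\widehat V_i$ likewise. Set
\[
\widehat T_j(\theta)=\frac1{n'}\sum_{i>n-n'}\widehat\Omega_{j,\theta}(\widehat U_i,\widehat V_i),\qquad
\widehat D(\theta)=\int\widehat\lambda(\theta+z)\widehat M(z)\,dz+\sum_{j=0}^J\widehat T_j(\theta).
\]
Let $\widehat\theta$ maximize $\int_0^\theta\widehat D$ over $[-A,A]$, and put $\widehat\varphi_{\rm ext}(q)=q^{\widehat a}e^{\widehat\theta}$.
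\end{enumerate}
Finally, $\widehat\varphi_n(q)$ equals $\widehat\varphi_{\rm loc}(q)$ if $nq^{\widehat\kappa+\beta(2s-1)/s}\ge1$, and $\widehat\varphi_{\rm ext}(q)$ otherwise. It depends on the data only through the ranks. It uses $s$, $\beta$, $A$ and $L$, but neither $\kappa$ nor $a$.

\section{Limits of path estimation}\label{results}

Throughout, $q=q(n)\to0$ is deterministic and $\log(1/q)=O(\log n)$. We write $k=nq^\kappa$, which is the order of the expected number of pairs in the maximal rectangle.

\subsection{The empirical maximizer}

\begin{theorem}\label{th1}
Suppose that $k/\log n\to\infty$. Then $m_{q,n}/k$ lies between two positive constants with probability tending to one, and
\[
\log\{\varphi_n^*(q)/\varphi^*(q)\}=O_\PP(k^{-1/3}).
\]
The rate is exact: there is a fixed iid law in $\mathcal P$, whose copula is $C^\infty$ on $(0,1/2)^2$, under which $\liminf_n\PP\big(|\log\{\varphi_n^*(q)/\varphi^*(q)\}|>k^{-1/3}\big)>0$.
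\end{theorem}

\subsection{The best possible rate}

The next two theorems put no condition on $k$. Define
\[
R_n(q)=\min\big\{(nq^\kappa)^{-(s-1)/(2s-1)},\ q^{\beta(s-1)/s}+n^{-1/\mu}\big\},
\]
and let $\overline R_n(q)$ be the same expression with $h_n$ in place of $n^{-1/\mu}$.

\begin{theorem}\label{th2}
There is $c>0$ such that, for all large $n$ and every estimator $\widetilde\varphi_n$ based on $(X_i,Y_i)_{i\le n}$,
\[
\sup_{\PP\in\mathcal P}\PP\big(|\log\{\widetilde\varphi_n/\varphi^*(q)\}|\ge cR_n(q)\big)\ge1/4 .
\]
If the margins are known, this holds with $\mu$ replaced by $\max\{\mu_0,\mu_1\}$.
\end{theorem}

\begin{theorem}\label{th3}
We have $\log\{\widehat\varphi_n(q)/\varphi^*(q)\}=O_\PP(\overline R_n(q))$. If the margins are known, and $(U_i,V_i)$ is used instead of $(\widehat U_i,\widehat V_i)$, this holds with $\mu$ replaced throughout by $\max\{\mu_0,\mu_1\}$.
\end{theorem}

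The two bounds agree up to a constant whenever $\mu>\mu_0$. With unknown margins this includes all cases in which $s=2$ or $\beta<\kappa$. Otherwise they differ by at most a factor of order $\log^3n$.

\begin{note}
The lower bound allows the estimator to know $\kappa$ and $a$. Its proof uses only independent pairs, and only copulas for which, on $(0,\bar q]$, both $\varphi^*$ and $\psi^*$ are strictly increasing and $F_q^*(u,v)\ge uv$. These are the hypotheses of \cite[Theorem 3.1]{SYZ22}, so imposing them in the tail does not improve the rate.
\end{note}

\subsection{Insights into the rate}

Put $q^\dagger=n^{-s/(s\kappa+(2s-1)\beta)}$ and $q^\ddagger=n^{-s/((s-1)\beta\mu)}$. At $q^\dagger$, both $k^{-(s-1)/(2s-1)}$ and $q^{\beta(s-1)/s}$ equal $n^{-1/\mu^\dagger}$, where
\begin{equation}\label{dagger}
\mu^\dagger=\frac{2s-1+s\kappa/\beta}{s-1}>\mu .
\end{equation}
Hence $q^\ddagger<q^\dagger$, and
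\[
R_n(q)\asymp
\begin{cases}
(nq^\kappa)^{-(s-1)/(2s-1)}&\text{when } q\ge q^\dagger,\\
q^{\beta(s-1)/s}&\text{when } q^\ddagger\le q\le q^\dagger,\\
n^{-1/\mu}&\text{when } q\le q^\ddagger .
\end{cases}
\]
The hardest threshold is $q^\dagger$. The path can be estimated polynomially faster when $k\to0$, although the maximal rectangle is then empty with probability tending to one. In the range of Theorem~\ref{th1}, estimator \eqref{plug} is rate-optimal if and only if $s=2$ and $q/q^\dagger$ is bounded away from zero.

Unknown margins cost a power of $n$ at small thresholds if and only if $\mu_2>\max\{\mu_0,\mu_1\}$, that is,
\begin{equation}\label{cost}
s(\kappa-\bar a)<\min\{(5-2s)\beta,\ \kappa-2(s-2)\beta\}.
\end{equation}
This is impossible when $s\ge5/2$. For each $s<5/2$ and each $\kappa\in[1,2)$, it holds when $\bar a=\kappa$ and $\beta$ is small. For $s=2$ it reduces to $\beta>2(\kappa-\bar a)$.

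\begin{example}
The simulations of \cite{SYZ22} use the generalized Clayton copula
\[
C(x,y)=x^{\gamma_1/\gamma^*}(x^{-1/\gamma^*}+y^{-1/\gamma_0}-1)^{-\gamma_0},\qquad\gamma^*=\gamma_0+\gamma_1 .
\]
With $\beta=2/(\gamma^*+\gamma_0)$ and $\kappa=a=\beta\gamma^*$, its profile is
\[
\lambda_q(\theta)=e^{\theta\gamma_1/\gamma^*}(e^{-\theta/\gamma^*}+e^{\theta/\gamma_0}-q^\beta)^{-\gamma_0}.
\]
The sum of the two exponentials in parentheses exceeds $1$. Thus $\log\lambda_q$ and each of its derivatives converge uniformly, at rate $q^\beta$. The limit is strictly concave and tends to $-\infty$ at both ends, so (C1)--(C3) hold for every $s$, with suitable constants. The serial dependence in \cite{SYZ22} comes from a Gaussian AR(1) series and independent noise. Its maximal correlation and absolute regularity coefficients decay geometrically, which gives (D1) and (D2).

Take $(\gamma_0,\gamma_1)=(0.4,0.8)$, so that $\kappa=3/2$ and $\beta=5/4$. Over the corresponding class with $s=2$, the minimax rate is $n^{-5/27}$ at $q^\dagger=n^{-8/27}$. At small thresholds it is $n^{-5/22}$ with unknown margins and $n^{-5/17}$ with known margins.
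\end{example}

\section{Conclusion}\label{concl}

For smooth profiles with a quadratic peak, we have found the minimax exponent for the MTD path at every polynomially small threshold. The empirical maximizer attains it only in a limited range. Smoothing or multiscale extrapolation attains it elsewhere.

Our conditions exclude profiles with a kink, such as the Marshall--Olkin one, and profiles with a flat limit, such as the Gaussian one. We have not determined the logarithmic factor when $\mu=\mu_0$, and we have not treated adaptation to $s$ and $\beta$.

\appendix
\section{Technicalities}\label{app}

The positive constants $K$ and $c$ may change from line to line. They do not depend on $n$, on the scale $j$, or on the law in $\mathcal P$. We take $n$ large. Besides $(x,y)$, we use the coordinates
\[
\xi=\log x=ar+\vartheta,\qquad\eta=\log y=br-\vartheta,
\]
for which
\begin{equation}\label{coord}
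2\partial_\xi=\partial_r+b\partial_\vartheta,\qquad
2\partial_\eta=\partial_r-a\partial_\vartheta,\qquad
d\xi\,d\eta=2\,dr\,d\vartheta .
\end{equation}
Put $G(\xi,\eta)=C(e^\xi,e^\eta)=e^{\kappa r}\lambda_{e^r}(\vartheta)$. Every lower-left rectangle of area at most $q^2\le\bar q^2$ has probability at most $Lq^\kappa$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{limit}
The function $\lambda$ has $C^s$-norm at most $L$ on $[-A-4,A+4]$. There is $\theta^*\in[-A,A]$ such that $\lambda(\theta)\le\lambda(\theta^*)-c(\theta-\theta^*)^2$ on this interval, and $|\theta_q-\theta^*|\le Kq^{\beta(s-1)/s}$.
\end{lemma}

\begin{proof}
Let $\theta^*$ be a limit point of $\theta_q$, and pass to the limit in (C1) and (C2). Convolving $\lambda_q-\lambda$ with $w^{-1}W(\cdot/w)$ shows that $|\lambda_q'-\lambda'|\le K(w^{s-1}+q^\beta/w)$ on $[-A,A]$ for $w\le1$. Take $w=q^{\beta/s}$. Since $\lambda_q(\theta_q)\ge\lambda_q(\theta^*)$,
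\[
c(\theta_q-\theta^*)^2\le(\lambda_q-\lambda)(\theta_q)-(\lambda_q-\lambda)(\theta^*)\le Kq^{\beta(s-1)/s}|\theta_q-\theta^*| .\qedhere
\]
\end{proof}

Let $H_n$ be the empirical cdf of $(U_i,V_i)_{i\le n}$.

\begin{lemma}\label{maxi}
If $x_0\le x_1$, $y_0\le y_1$ and $C(x_1,y_1)-C(x_0,y_0)\le\pi$, then the oscillation of $H_n-C$ on $[x_0,x_1]\times[y_0,y_1]$ has $L^6$-norm at most $K(\sqrt{\pi/n}+1/n)$.
\end{lemma}

\begin{proof}
We may assume that $N:=n\pi\ge1$. For $2^l\le\sqrt N$, take nested grids with $2^l$ cells in each direction, such that the increments of $C(\cdot,y_1)$ and $C(x_1,\cdot)$ over the cells are at most $\pi2^{-l}$. Link each node of grid $l$ to the nearest node of grid $l-1$ to its south-west, and link the nodes of grid $0$ to $(x_0,y_0)$.

Level $l$ has at most $K4^l$ links. The increment of $n(H_n-C)$ along a link is the centred count of a set of probability at most $2\pi2^{-l}$. By (D1), the largest increment at level $l$ has $L^6$-norm at most $K4^{l/6}(N2^{-l})^{1/2}=K2^{-l/6}\sqrt N$, which is summable in $l$. By monotonicity of $H_n$ and $C$, passing from the finest grid to all points adds at most $K\sqrt N$.
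\end{proof}

Let $Q_n(x)$ be the order statistic of rank $\lfloor nx\rfloor$ among $U_1,\dots,U_n$, and put $\epsilon_1(\xi)=\log Q_n(e^\xi)-\xi$. Define $\epsilon_2(\eta)$ from the $V_i$ in the same way. Write
\[
\xi'=\xi+\epsilon_1(\xi),\qquad\eta'=\eta+\epsilon_2(\eta),\qquad
\varrho(t)=\max_{i=1,2}\ \sup_{[\log t,0]}|\epsilon_i| .
\]
Then $C_n(e^\xi,e^\eta)=H_n(e^{\xi'},e^{\eta'})$.

\begin{lemma}\label{ranks}
If $m=nt\ge4$, then $\|\min\{\varrho(t),2\}\|_6\le Km^{-1/2}$. For every interval $I\subset[\log t,0]$ of length at most $d\le2$,
\[
\big\|\mathbf 1\{\varrho(t)\le d\}\osc_I\epsilon_i\big\|_6\le K\big(\sqrt{d/m}+1/m\big).
\]
\end{lemma}

\begin{proof}
By symmetry, take $i=1$. Let $F_n=H_n(\cdot,1)$ and $Z=\sup_{t/4\le x\le1}|F_n(x)/x-1|$. Lemma~\ref{maxi}, summed over dyadic ranges of $x$, gives $\|Z\|_6\le Km^{-1/2}$. If $Z\le1/2$ and $x\ge t$, then $Q_n(x)\ge t/4$. Since $F_n(Q_n(x))=\lfloor nx\rfloor/n$, we obtain $|\epsilon_1(\log x)|\le2Z+2/m$. This proves the first bound.

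Let $\log x_0$ be the left end of $I$, and let $\log x\in I$. On $\{\varrho(t)\le d\}$, the point $x'=Q_n(x)$ lies in $[x_0e^{-d},x_0e^{2d}]$, and
\[
\epsilon_1(\log x)=\frac{x'-x}{x_0}+O(d\varrho(t))=\frac{x'-F_n(x')}{x_0}+O\big(1/m+d\varrho(t)\big).
\]
Now apply Lemma~\ref{maxi} with $\pi=Kdx_0$, together with the first bound.
\end{proof}

Put $\lambda_{q,n}(\theta)=q^{-\kappa}C_n(q^ae^\theta,q^be^{-\theta})$ and $\Delta=\lambda_{q,n}-\lambda_q$.

\begin{lemma}\label{sect}
Assume only {\rm(D1)}, {\rm(C1)}, and {\rm(C2)} with $s=2$. Let $q\to0$ and $k/\log n\to\infty$.
\begin{enumerate}[(a)]
\item We have $\sup_{|\theta|\le A+3}|\Delta(\theta)|=O_\PP(k^{-1/2})$.
\item With probability tending to one, $\lambda_{q,n}(\theta)\le\lambda_q(\theta_q)-1/(2L)$ for all $|\theta|\ge A+2$.
\item There is an event $\mathcal E$, of probability tending to one, such that for $|\theta|\le A+2$ and $k^{-1/3}\le d\le1$,
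\[
\EE\Big[\mathbf 1_{\mathcal E}\sup_{|z|\le d}|\Delta(\theta+z)-\Delta(\theta)|\Big]\le K\sqrt{d/k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=q^\kappa\min\{1/(2L),e^{-A-3}\}$, $\varrho=\varrho(t)$ and $\mathcal E=\{\varrho\le k^{-1/3}\}$. Lemma~\ref{ranks} gives $\varrho=O_\PP(k^{-1/2})$. Consider a point of the hyperbola $xy=q^2$. If $\min\{x,y\}<t$, then $|\theta|>A+3$ because $\bar a\le\kappa$, and the bound in (b) follows from $C_n\le\min\{x,y\}$. At every other point,
\begin{equation}\label{split}
q^\kappa\Delta=(H_n-C)(e^{\xi'},e^{\eta'})+\{G(\xi',\eta')-G(\xi,\eta)\},
\end{equation}
and both shifts are at most $\varrho$. We work on $\mathcal E$.

For (a), the shifted points lie in one lower-left rectangle of probability at most $Kq^\kappa$. Lemma~\ref{maxi} bounds the first term of \eqref{split}, and (C2) bounds the second by $Kq^\kappa\varrho$.

For (b), the shifted points lie in $\{xy\le2q^2\}$. This set is covered by $O(\log n)$ lower-left rectangles of area at most $4q^2$. Hence the first term of \eqref{split} is uniformly $O_\PP(q^\kappa k^{-1/2}\log^{1/6}n)=o_\PP(q^\kappa)$. A shifted point has threshold $q'=q(1+o(1))$ and $|\vartheta|\ge A+1$. By (C1) at $q'$ and then (C2),
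\[
q^{-\kappa}G(\xi',\eta')\le\lambda_{q'}(\theta_{q'})-1/L+o(1)\le\lambda_q(\theta_q)-1/L+o(1).
\]

For (c), let $(\xi_0,\eta_0)$ correspond to $\theta$. The shifted points lie in the square of side $4d$ centred there. Lemma~\ref{maxi} applies to this square with $\pi=Kdq^\kappa$, by (C2) if $d\le1/4$ and by the bound on rectangle probabilities otherwise. The second term of \eqref{split} equals
\[
G_\xi(\xi_0,\eta_0)\epsilon_1(\xi)+G_\eta(\xi_0,\eta_0)\epsilon_2(\eta)+O(q^\kappa d\varrho),
\]
and Lemma~\ref{ranks} bounds its oscillation.
\end{proof}

The last lemma is the usual peeling argument; compare \cite[Theorem 3.2.5]{VW}.

\begin{lemma}\label{peel}
Let $f(\theta)\le f(\theta^\circ)-c(\theta-\theta^\circ)^2$ on an interval $I\ni\theta^\circ$. On an event $\mathcal E$, let $\widehat\theta\in I$ and $\widehat f(\widehat\theta)\ge\widehat f(\theta^\circ)$. Suppose that for all $d\ge h$,
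\[
\EE\Big[\mathbf 1_{\mathcal E}\sup_{\theta\in I,\,|\theta-\theta^\circ|\le d}|(\widehat f-f)(\theta)-(\widehat f-f)(\theta^\circ)|\Big]\le Khd .
\]
Then $\PP(\mathcal E,\,|\widehat\theta-\theta^\circ|>Bh)\le K/B$ for $B\ge1$. The hypothesis holds if $f$ and $\widehat f$ are continuously differentiable and $\sup_I\EE[\mathbf 1_{\mathcal E}|\widehat f'-f'|]\le Kh$.
\end{lemma}

\begin{proof}
If $\mathcal E$ occurs and $d/2<|\widehat\theta-\theta^\circ|\le d$, then the supremum is at least $cd^2/4$. By Markov's inequality this has probability at most $Kh/d$. Sum over $d=2^iBh$, $i\ge1$. The last assertion follows by integration.
\end{proof}

\subsection{A family of copulas}\label{family}

Let $\alpha_1=(2-\kappa)/a$ and $\alpha_2=(2-\kappa)/b$, both in $(0,1]$. Following the asymmetrization device in \cite{Lie}, define on $[0,1/2]^2$
\[
C_0(x,y)=\frac{ab\,xy}{4N},\qquad N=ax^{\alpha_1}+by^{\alpha_2}.
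\]
With $v=ax^{\alpha_1}/N$, its density is
\[
c_0=\frac{ab}{4N}\big\{(1-\alpha_1v)(1-\alpha_2(1-v))+\alpha_1\alpha_2v(1-v)\big\}>0 .
\]
Also $\partial_xC_0=ab\,y(1-\alpha_1v)/(4N)\le1/2$, and likewise $\partial_yC_0\le1/2$. Extend the density by $2\{1-\partial_xC_0(x,1/2)\}$ on $\{x<1/2<y\}$, symmetrically on $\{y<1/2<x\}$, and by $4C_0(1/2,1/2)$ on the remaining square. The margins are uniform, so $C_0$ is a copula.

We have $x\partial_xv=\alpha_1v(1-v)$, $1-\alpha_1v\ge1-v$ and $1-\alpha_2(1-v)\ge v$. Thus every factor in the formulas for $c_0$ and $\partial_xC_0$ has a bounded logarithmic derivative in $\xi$, and
\begin{equation}\label{score}
|x\,\partial_x\log c_0(x,y)|\le K\qquad(0<x<1/2).
\end{equation}
Inside $(0,1/2)^2$, the profile of $C_0$ at every threshold is
\[
\lambda^0(\theta)=\frac{ab}{4(ae^{\alpha_1\theta}+be^{-\alpha_2\theta})}.
\]
Its logarithm has a strictly negative second derivative, and its maximum is at $0$ because $a\alpha_1=b\alpha_2$.

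\begin{lemma}\label{pert}
Let $P(r,\vartheta)$ be smooth and vanish unless $r\le\log\bar q$ and $|\vartheta|\le1$. If $\|P\|_{C^s}$ is below a small constant, then $C_P=C_0+e^{\kappa r}P$ is a copula with density at least $c_0/2$, and it satisfies {\rm(C1)} and {\rm(C2)}. For $q\le\bar q$,
\[
c\,|P_\vartheta(\log q,0)|\le|\theta_q|\le K|P_\vartheta(\log q,0)| .
\]
On $(0,\bar q]$, moreover, $\varphi^*$ and $\psi^*$ are strictly increasing and $F_q^*(u,v)\ge uv$.
\end{lemma}

\begin{proof}
Write $\delta=\|P\|_{C^s}$. On the support of $P$, the density of $C_0$ in the coordinates $(\xi,\eta)$ has order $e^{\kappa r}$, and the perturbation changes it by $O(\delta e^{\kappa r})$. The perturbation vanishes on the boundary of the unit square. Hence $C_P$ is a copula with density at least $c_0/2$. Condition (C2) is clear.

Inside $(0,1/2)^2$ the profile is $\lambda^0+P(\log q,\cdot)$. Its logarithm is still concave, with second derivative between $-K$ and $-c$ on $[-2,2]$. Outside that square the profile is at most $2q^{2-\kappa}$, which is small. This gives (C1) and the bounds on $\theta_q$.

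By the implicit function theorem, $d\theta_q/d\log q=O(\delta)$. Hence $q^ae^{\theta_q}$ and $q^be^{-\theta_q}$ are strictly increasing. Finally, the derivatives of $\log\{C_0/(xy)\}$ in $\xi$ and $\eta$ are $-\alpha_1v$ and $-\alpha_2(1-v)$. They are at most $-c$ on the support of $P$, and the perturbation changes them by $O(\delta)$. So $C_P/(xy)$ decreases in each variable on $(0,1/2)^2$, which implies $F_q^*(u,v)\ge uv$.
\end{proof}

Fix a smooth function $0\le\zeta\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$, and let $\omega(z)=z\zeta(z)$. In the three constructions below, $h\to0$ and $\delta>0$ is a small constant. Each $P$ satisfies $\|P\|_{C^s}\le K\delta$, because $h\le w^{s-1}$, so Lemma~\ref{pert} applies. We write $\chi^2$ for the chi-square divergence of one pair.

\medskip\noindent{\bf I. A change at one threshold.}
Let $w=h^{1/(s-1)}$ and
\[
e^{\kappa r}P=\delta hwq^\kappa\,\omega\big((\xi-a\log q)/w\big)\,\zeta(\eta-b\log q).
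\]
Then $P_\vartheta(\log q,0)=\delta h$, so $|\theta_q|\ge ch$. The density changes by a factor $1+O(h)$, on a set of $C_0$-probability $O(wq^\kappa)$. Therefore
\begin{equation}\label{chi1}
\chi^2(C_P,C_0)\le Kh^{(2s-1)/(s-1)}q^\kappa .
\end{equation}
Also $|P|\le K\delta hw$, and $P$ vanishes unless $|r-\log q|\le1$. So (C3) holds with $\lambda=\lambda^0$, provided that $h\le q^{\beta(s-1)/s}$.

\medskip\noindent{\bf II. A change in the limit.}
Let $w=1$ or $w=h^{1/(s-1)}$, let $p=(hw)^{1/\beta}$, and put
\[
P(r,\vartheta)=\delta hw\,\zeta\big((r-\log p)_+\big)\,\omega(\vartheta/w).
\]
This does not depend on $r$ when $r\le\log p+1/2$, and $|P|\le\delta p^\beta$. Hence (C3) holds. If $q^{\beta(s-1)/s}\le h$, then $q\le p$ and $|\theta_q|\ge ch$. The density changes by a factor $1+O(h/w)$, on a set of $C_0$-probability $O(wp^\kappa)$. Therefore
\begin{equation}\label{chi2}
\chi^2(C_P,C_0)\le Kh^2w^{-1}(hw)^{\kappa/\beta}=
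\begin{cases}Kh^{\mu_0}&\text{when } w=1,\\ Kh^{\mu_1}&\text{when } w=h^{1/(s-1)}.\end{cases}
\end{equation}

\medskip\noindent{\bf III. A change hidden by a margin.}
Assume $a\ge b$; otherwise exchange the coordinates. Take $P$ from II with $w=h^{1/(s-1)}$, and write $\Xi(x,y)=e^{\kappa r}P$. Compare
\[
C_1=C_0+\Xi\qquad\text{and}\qquad C_2(x,y)=C_0(x,y)+\Xi(e^{2w/b}x,y).
\]
The copula $C_2$ corresponds to the perturbation $e^{\kappa w/b}P(r+w/b,\vartheta+w)$, and it satisfies (C3) for the same reason as $C_1$. Since $\omega'(1)=0$, it has $\theta_q=0$. Define
\[
T(x)=x\exp\big\{(2w/b)\,\zeta\big((\log(x/p^a)-3)_+\big)\big\}.
\]
This is an increasing bijection of $[0,1]$, with $T'=1+O(w)$ and $T(x)=x$ for $x\ge e^4p^a$. For $x\le e^3p^a$ we have $T(x)=e^{2w/b}x$. For larger $x$, both $\Xi(T(x),y)$ and $\Xi(e^{2w/b}x,y)$ vanish.

The cdf $H(x,y)=C_1(T(x),y)$ has continuous margins and copula $C_1$. When it is compared with $C_2$, the two perturbations cancel exactly:
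\[
H(x,y)-C_2(x,y)=C_0(T(x),y)-C_0(x,y).
\]
By \eqref{score}, the density of this difference is at most $Kw\,c_0\mathbf 1\{x\le e^4p^a\}$ in absolute value. Therefore
\begin{equation}\label{chi3}
\chi^2(H,C_2)\le Kw^2p^a=Kh^{\mu_2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

Let $\theta_{q,n}=\log\{\varphi_n^*(q)/q^a\}$. Lemma~\ref{sect}(a,b) and (C1) give $m_{q,n}/k=\lambda_q(\theta_q)+o_\PP(1)$ and $\theta_{q,n}-\theta_q=o_\PP(1)$. For $d\ge k^{-1/3}$ we have $\sqrt{d/k}\le dk^{-1/3}$. Lemma~\ref{sect}(c) and Lemma~\ref{peel}, on $I=[\theta_q-1,\theta_q+1]$, now give $\theta_{q,n}-\theta_q=O_\PP(k^{-1/3})$.

This argument used neither (C3) nor smoothness beyond $s=2$. It therefore applies to construction I with $s=2$ and $h=Bk^{-1/3}$, with constants that do not depend on $B$. Let $\PP_1$ and $\PP_0$ be the iid laws with copulas $C_P$ and $C_0$, and let $E=\{|\theta_{q,n}|>k^{-1/3}\}$. Under $\PP_1$ we have $|\theta_q|\ge cBk^{-1/3}$, so $\PP_1(E)\ge1/2$ for a large fixed $B$. The Cauchy--Schwarz inequality and \eqref{chi1} give
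\[
1/4\le\PP_1(E)^2\le(1+\chi^2)^n\,\PP_0(E)\le e^{KB^3}\PP_0(E).
\]
Since $\PP_0\in\mathcal P$ and $\theta_q=0$ under $\PP_0$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{th2}}

We use Le Cam's two-point method \cite[Chapter 2]{Ts}. If $n\chi^2\le\log2$, the laws of two iid samples are within total variation distance $\frac12\{(1+\chi^2)^n-1\}^{1/2}\le\frac12$. If their values of $\theta_q$ differ by at least $2d$, then every estimator of $\log\varphi^*(q)$ errs by at least $d$, with probability at least $1/4$, under one of them.

Put $u=k^{-(s-1)/(2s-1)}$ and $v=q^{\beta(s-1)/s}$, and let $c_1\le1$ be a small constant.

Suppose first that $v>c_1n^{-1/\mu}$. Then $R_n(q)\le K\min\{u,v\}$. Use construction I with $h=c_1\min\{u,v\}$. It satisfies (C3), and $n\chi^2\le\log2$ by \eqref{chi1}.

Suppose next that $v\le c_1n^{-1/\mu}$. Then $R_n(q)\le2n^{-1/\mu}$. Take $h=c_1n^{-1/\mu}$, and use the version of II or III whose exponent equals $\mu$. The two values of $\theta_q$ differ by at least $ch$, and $n\chi^2\le\log2$ by \eqref{chi2} or \eqref{chi3}.

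Constructions I and II have uniform margins, so they also prove the assertion for known margins. \qed

\subsection{Proof of Theorem~\ref{th3}}

The data-driven quantities $w$, $p$ and $2^{-J}$ are powers of $2$. By Theorem~\ref{th1} and Step 2 below, with probability tending to one each lies within a constant factor of a deterministic target. It then takes one of boundedly many values. By a union bound, we may treat each as deterministic and of the target order. In particular, $h\asymp h_n$.

\medskip\noindent{\bf Step 1: the local estimator.}
Let $k/\log n\to\infty$ and $w\asymp k^{-1/(2s-1)}$. Put $W_w=w^{-1}W(\cdot/w)$ and $\widehat f=\lambda_{q,n}*W_w$. Then
\[
(\widehat f'-\lambda_q')(\theta)=(\lambda_q'*W_w-\lambda_q')(\theta)+\int\{\Delta(\theta-z)-\Delta(\theta)\}W_w'(z)\,dz .
\]
By (C2) and Lemma~\ref{sect}(c) with $d=\max\{w,k^{-1/3}\}\le Kw$, the mean absolute value on $\mathcal E$ is at most $K\{w^{s-1}+(kw)^{-1/2}\}$. With probability tending to one, the search window contains $\theta_q$ and lies in $[\theta_q-2,\theta_q+2]$. Lemma~\ref{peel} gives
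\begin{equation}\label{loc}
\log\{\widehat\varphi_{\rm loc}(q)/\varphi^*(q)\}=O_\PP(k^{-(s-1)/(2s-1)}).
\end{equation}

\medskip\noindent{\bf Step 2: the preliminary estimators.}
Let $p\to0$ with $np^\kappa/\log n\to\infty$, and put $\delta_p=(np^\kappa)^{-1/2}+p^\beta$. Lemma~\ref{sect}(a,b) and (C3) give
\[
\Pi_n^*(p)=p^\kappa\{\lambda(\theta^*)+O_\PP(\delta_p)\}.
\]
Write $\xi=a\log p+\theta$ in \eqref{weight}. With probability tending to one, that function vanishes for $|\theta|\ge A+2$. On $[-A-2,A+2]$ it is uniformly within $O_\PP(\delta_p)$ of $(\lambda(\theta)/\lambda(\theta^*)-1+1/(4L^2))_+$, whose integral is at least $c$ because $\lambda$ is Lipschitz. Thus $\bar\xi(p)-a\log p$ is within $O_\PP(\delta_p)$ of a number that does not depend on $p$.

Consequently $\widehat\kappa(p)$ and $\widehat a(p)$ have errors $O_\PP(\delta_p)$. At $p=n^{-1/4}$ this gives $\widetilde\kappa-\kappa=o_\PP(1/\log n)$. The final $p$ therefore has order $n^{-1/(2\beta+\kappa)}$, and
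\begin{equation}\label{pilot}
|\widehat\kappa-\kappa|+|\widehat a-a|=O_\PP(n^{-1/\mu_0}),\qquad
\sup_{|\theta|\le A+1}|\widehat\lambda-\lambda|=O_\PP(n^{-1/\mu_0}\log n).
\end{equation}
The second bound uses $\widehat\lambda(\theta)=p^{\kappa-\widehat\kappa}\lambda_{p,n'}(\theta+(\widehat a-a)\log p)$.

\medskip\noindent{\bf Step 3: an expansion of $\lambda'$.}
By \eqref{coord}, the mixed derivative of $e^{\kappa r}\lambda(\vartheta)$ defines the measure $e^{\kappa r}g(\vartheta)\,dr\,d\vartheta$, where
\[
g=\tfrac12\{\kappa^2\lambda+\kappa(b-a)\lambda'-ab\lambda''\},\qquad\|g\|_{C^{s-2}}\le K .
\]
When $\kappa=1$, this is a reweighted spectral density. Recovering the profile from it is the idea of \cite[Lemma 1]{KHTa}, and estimating it by angular counts goes back to work such as \cite{EHP}.

Let $f(z)=S(z)\{\mathbf 1(z>0)-\overline W(z)\}$, which is supported in $[-1/4,1/4]$. At $0$, the function $f$ jumps by $S(0)=2/(ab)$, and $f'$ jumps by $S'(0)=2\kappa(a-b)/(ab)^2$. Integrate $\int g(\theta+z)f(z)\,dz$ by parts on each half-line. The boundary terms add up to
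\[
\tfrac12\big\{abS(0)\lambda'(\theta)-\big(\kappa(b-a)S(0)+abS'(0)\big)\lambda(\theta)\big\}=\lambda'(\theta).
\]
The adjoint operator $\frac12(\kappa-b\partial)(\kappa+a\partial)$ annihilates $S$. Hence it maps $f$ to $-M$ away from $0$, and $M$ is supported in $[-1/4,1/4]$. Moreover, $f(z)=S(z)\sum_{j\ge0}\Psi(2^jz)$ for $z\ne0$, with bounded partial sums. Therefore
\begin{equation}\label{expand}
\lambda'(\theta)=\int\lambda(\theta+z)M(z)\,dz+\sum_{j\ge0}T_j(\theta),\qquad
T_j(\theta)=\int g(\theta+z)S(z)\Psi(2^jz)\,dz .
\end{equation}
The vanishing moments of $\Psi$ give $|T_j|\le K2^{-j(s-1)}$, so the terms with $j>J$ contribute $O(h)$.

\medskip\noindent{\bf Step 4: the noise levels.}
Put $\sigma_j=\{w_j/(nq_j^\kappa)\}^{1/2}$ and $\nu_j=(nq_j^{\bar a})^{-1/2}$. We claim that
\begin{equation}\label{noise}
\sigma_j+\nu_jw_j^{s-2}\le Kht_j^{3/2},\qquad0\le j\le J .
\end{equation}
Indeed,
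\[
\frac{\sigma_j^2}{h^2}=t_j^{-\kappa/\beta}\,\frac{w_j^{1-\kappa/\beta}}{nh^{2+\kappa/\beta}},\qquad
\frac{\nu_j^2w_j^{2s-4}}{h^2}=t_j^{-\bar a/\beta}\,\frac{w_j^{2s-4-\bar a/\beta}}{nh^{2+\bar a/\beta}} .
\]
The fractions on the right are geometric sequences in $j$. At $j=0$ both are at most $1/(nh^{\mu_0})$. At $j=J$ they equal $1/(nh^{\mu_1})$ and $1/(nh^{\mu_2})$.

If $\mu>\mu_0$, they are at most $Kh^{\mu-\mu_0}$ at $j=0$ and at most $K$ at $j=J$, hence at most $K2^{-c(J-j)}$. If $\mu=\mu_0$, they are at most $K(\log n)^{-3\mu_0}$ throughout, while $t_j\ge c/\log^2n$. In both cases they are at most $Kt_j^{3+\kappa/\beta}$, which proves \eqref{noise}. Since $h=w_J^{s-1}\le w_j$, we also obtain
\begin{equation}\label{conseq}
\nu_j\le Kw_J,\qquad nw_jq_j^\kappa=w_j^2/\sigma_j^2\ge c,\qquad\nu_j^2\le\sigma_j^2/w_j\le K\sigma_j .
\end{equation}

From now on, $Q_n$, $\epsilon_i$ and $\varrho$ refer to the first $n'$ pairs. Put $\varrho_j=\varrho(e^{-A-3}q_j^{\bar a})$. For a fixed $B\ge1$, let $\mathcal E$ be the event that
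\[
|\widehat\kappa-\kappa|+|\widehat a-a|\le\frac h{\log^2n},\qquad
\sup_{|\theta|\le A+1}|\widehat\lambda-\lambda|\le h,\qquad
\varrho_jw_j^{s-2}\le Bht_j\quad(0\le j\le J).
\]
By \eqref{pilot}, \eqref{noise}, Lemma~\ref{ranks} and Chebyshev's inequality,
\[
\PP(\mathcal E^c)\le KB^{-2}\sum_jt_j+o(1)\le KB^{-2}+o(1).
\]
On $\mathcal E$ we have $\varrho_j\le Bw_J\to0$. Constants may now depend on $B$. By (D2), we may treat the first and last $n'$ pairs as independent blocks, since this changes probabilities by $o(1)$. The event $\mathcal E$ depends only on the first block.

\medskip\noindent{\bf Step 5: the error at one scale.}
We show that, for $|\theta|\le A$,
\begin{equation}\label{scale}
\EE\big[\mathbf 1_{\mathcal E}|\widehat T_j(\theta)-T_j(\theta)|\big]\le Kh(t_j+1/\log n).
\end{equation}
Write $\Omega=\Omega_{j,\theta}$, condition on the first block, and assume that $\mathcal E$ occurs.

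\emph{Estimated parameters and sampling error.} We have $\widehat U_i\le x$ if and only if $U_i\le Q_n(x)$, and similarly for $\widehat V_i$. Suppose that $(\widehat U_i,\widehat V_i)$ lies in the support of $\Omega$ or $\widehat\Omega$. Its logarithmic coordinates are then within $\varrho_j+K\nu_j^2\le Kw_J$ of those of $(U_i,V_i)$. So $(U_i,V_i)$ lies in
\[
\{|r-\log q_j|\le1,\ |\vartheta-\theta|\le\min(1,Kw_j)\},
\]
which has probability at most $Kw_jq_j^\kappa$ by (C2). Since $|\log q_j|\le K\log n$, we have $|\widehat\Omega-\Omega|\le Kq_j^{-\kappa}w_j^{-1}h/\log n$. Replacing $\widehat\Omega$ by $\Omega$ therefore costs at most $Kh/\log n$ in mean.

As $|\Omega|\le Kq_j^{-\kappa}$, (D1) and \eqref{conseq} show that the resulting average differs from its conditional expectation by at most $K\sigma_j$ in mean. That expectation equals
\begin{equation}\label{mean}
\iint\Omega_{\xi\eta}(\xi,\eta)\,G(\xi',\eta')\,d\xi\,d\eta,
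\end{equation}
because $G(\xi',\eta')$ is the conditional cdf of $(\log\widehat U_i,\log\widehat V_i)$ at $(\xi,\eta)$. We insert into \eqref{mean} the decomposition
\begin{equation}\label{four}
G(\xi',\eta')=G(\xi,\eta)+\int_\xi^{\xi'}G_\xi(\cdot,\eta)+\int_\eta^{\eta'}G_\eta(\xi,\cdot)+\int_\xi^{\xi'}\!\!\int_\eta^{\eta'}G_{\xi\eta}.
\end{equation}

\emph{The first term.} With $e^{\kappa r}\lambda(\vartheta)$ in place of $G$, integration by parts gives exactly $T_j(\theta)$. Since $\iint|\Omega_{\xi\eta}|\le Kq_j^{-\kappa}/w_j$, condition (C3) bounds the error of this replacement by $Kq_j^\beta/w_j=Kht_j$.

\emph{The second and third terms.} We can write
\[
\Omega_{\xi\eta}=q_j^{-\kappa}\sum_{i=0}^2w_j^{-i}\,\Psi^{(i)}\big((\vartheta-\theta)/w_j\big)\,f_i(\xi,\eta),
\]
where the derivatives of the $f_i$ are bounded uniformly in $j$ on $\{|\vartheta-\theta|\le1\}$. Fix $\xi$. Then $\vartheta$ is a non-constant affine function of $\eta$. As a function of $\eta$, the second term of \eqref{four} has $C^{s-1}$-norm at most $K\varrho_jq_j^\kappa$, and so does its product with $f_i$. Each $\Psi^{(i)}$ annihilates the Taylor polynomial of this product. Hence the integral over $\eta$ is at most
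\[
K\varrho_j\,w_j^{s-1}\cdot w_j^{-2}\cdot w_j=K\varrho_jw_j^{s-2}\le Kht_j .
\]
The range of $\xi$ has bounded length, so the same bound holds for the double integral. The third term is symmetric.

\emph{The fourth term.} A smooth partition of unity in $\xi$ splits $\Omega$ into at most $K/w_j$ pieces $\Omega^l$ with $\iint|\Omega^l_{\xi\eta}|\le Kq_j^{-\kappa}$. The support of $\Omega^l$ projects into intervals $I_l$ and $I_l'$ of length at most $\min\{2,Kw_j\}$. Put $\tau=\min\{s-2,1\}$. By (C2), on this support the fourth term equals
\[
b_l\,\epsilon_1(\xi)\epsilon_2(\eta)+O(q_j^\kappa\varrho_j^2w_j^\tau)
\]
for a constant $b_l$ with $|b_l|\le Kq_j^\kappa$. The function $\Omega^l_{\xi\eta}$ integrates to zero in each variable separately, so we may subtract constants from $\epsilon_1$ and $\epsilon_2$. The total contribution is thus at most
\[
K\sum_l\osc_{I_l}\epsilon_1\cdot\osc_{I_l'}\epsilon_2+K\varrho_j^2w_j^{\tau-1}.
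\]
Take expectations on $\mathcal E$. By Lemma~\ref{ranks} and the Cauchy--Schwarz inequality, the sum contributes at most $Kw_j^{-1}(w_j\nu_j^2+\nu_j^4)\le K\nu_j^2$. If $s\le3$, the other term is at most $K\varrho_jw_j^{s-2}\le Kht_j$, because $\varrho_j\le Bw_j$. If $s>3$, its mean is at most $K\nu_j^2$. By \eqref{noise} and \eqref{conseq}, both $\sigma_j$ and $\nu_j^2$ are at most $Kht_j$. This proves \eqref{scale}.

\medskip\noindent{\bf Step 6: conclusion.}
On $\mathcal E$, the integral in $\widehat D$ differs from the one in \eqref{expand} by at most $Kh$. Since $\sum_jt_j\le2$ and $J\le K\log n$, \eqref{expand} and \eqref{scale} give
\[
\sup_{|\theta|\le A}\EE\big[\mathbf 1_{\mathcal E}|\widehat D(\theta)-\lambda'(\theta)|\big]\le Kh .
\]
As $B$ is arbitrary, Lemmas~\ref{limit} and~\ref{peel} yield $\widehat\theta-\theta^*=O_\PP(h_n)$. Also $(\widehat a-a)\log q=o_\PP(h_n)$ by \eqref{pilot}. With Lemma~\ref{limit} we obtain
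\begin{equation}\label{ext}
\log\{\widehat\varphi_{\rm ext}(q)/\varphi^*(q)\}=O_\PP\big(q^{\beta(s-1)/s}+h_n\big).
\end{equation}

Finally, $q^{\widehat\kappa-\kappa}\to1$ in probability. So, with probability tending to one, the local estimator is selected only if $q\ge q^\dagger/2$, and the extrapolating estimator only if $q\le2q^\dagger$. In the first case $k\ge n^c$, and the rate in \eqref{loc} is $O(\overline R_n(q))$. In the second case, \eqref{dagger} gives $q^{\beta(s-1)/s}+h_n\le Kk^{-(s-1)/(2s-1)}$, so the rate in \eqref{ext} is $O(\overline R_n(q))$.

With known margins, $\xi'=\xi$ and $\eta'=\eta$ in Step 5. The quantities $\nu_j$ and $\varrho_j$ are then not needed. Since $\mu_2$ entered only through them, it can be dropped from $\mu$. \qed

\end{document}
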